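# An Asynchronous Decomposition Method for Separable Monotone Variational Inequalities with the Optimal Deterministic Rate on Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable separable variational inequalities with monotone Lipschitz blocks and linearly coupling constraints. The asymmetric proximal decomposition method of Fu, Wang, Wang and Zhai solves them in synchronous rounds. Here, once the values at the starting point are known, function evaluations and messages follow an arbitrary schedule, and delays need not be bounded. We attach to each schedule a shortest-path length $T(t)$. Given bounds on the Lipschitz constants and on the coupling matrices, an explicit method that does not know the schedule reaches the KKT residual $O(R/T(t))$ at time $t$, where $R$ is the initial distance to the primal-dual solution set. For every schedule and every $t$, no deterministic method can guarantee less than $R/(6T(t))$ in sufficiently large dimension, even if it knows the schedule. Both constants are absolute.

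## 1. Introduction

Our starting point is the convex program

$$
\min\Big\{\sum_{i=1}^N\theta_i(x_i)\ \Big|\ \sum_{i=1}^N(A_ix_i-b_i)\ge0\ \ (\text{or}=0),\quad x_i\in\mathcal X_i\Big\},\tag{1.1}
$$

where $\mathcal X_i\subset\mathbb R^{n_i}$ and $A_i\in\mathbb R^{m\times n_i}$. If $\Omega$ is the feasible set and $f_i=\nabla\theta_i$, then (1.1) asks for $x^*\in\Omega$ with

$$
\sum_{i=1}^N\langle f_i(x_i^*),x_i-x_i^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.2}
$$

We study this variational inequality (VI) for monotone Lipschitz maps $f_i$, which need not be gradients.

Fu, Wang, Wang and Zhai [1] solve (1.2) by the asymmetric proximal decomposition method (AsPDM). In each round, $N$ local administrators compute a predictor, and a central authority waits for all of them before it makes a correction. The main result, [1, Theorem 3.5], is a contraction inequality showing that the distance between iterate and predictor tends to zero. Summing it bounds the smallest such distance in $k$ rounds by $O(k^{-1/2})$.

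Faster synchronous methods are now available. Contraction methods have an ergodic $O(1/k)$ gap [2], and anchored methods have an $O(1/k)$ residual, which is the optimal order [3–5]. Sliding and decoupled methods go further by giving different operators or blocks their own evaluation counts [6–10]. In these methods the algorithm decides which operator is evaluated next.

In a distributed system that order is often dictated by the processors and the network. Asynchronous methods have a long history [11], and for monotone problems they include block-iterative projective splitting [12, 13] and ARock [14], whose convergence theorems assume bounded delays. The work closest in spirit to ours concerns stochastic minimization. Woodworth et al. [15] prove lower bounds in terms of the dependency graph of the oracle calls, and Tyurin [16] finds tight time complexities for workers with varying speeds. We know of no matching bounds for (1.2) under a general schedule of evaluations and messages.

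This paper provides such bounds. An evaluation of $f_i$ is assigned the length $1/L_i$, where $L_i$ is a Lipschitz constant. A message to or from administrator $i$ is assigned the length $1/a_i$, where $a_i$ bounds the strength of its coupling (Assumption B below). These lengths and the schedule define a shortest-path length $T(t)$. Suppose that the constants and the values at the starting point are known, and that a primal-dual solution lies within distance $R$. Theorems 3.4 and 4.1 show that the best KKT residual which a deterministic method can guarantee at time $t$, uniformly in the dimension, lies between

$$
\frac{R}{6\,T(t)}\qquad\text{and}\qquad\frac{10^5R}{T(t)}.\tag{1.3}
$$

One method attains the upper bound for all schedules and all $t$. On the synchronous schedule of [1], it has the optimal $O(1/k)$ residual. On other schedules it can beat every deterministic method that works in rounds by an arbitrarily large factor. Moreover, $T(t)$ is not determined by the numbers of evaluations and messages, so (1.3) is not a statement about evaluation counts; see Section 4.2.

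The method keeps the division of work in [1] and uses only function values, products with $A_i$ and $A_i^T$, and projections. Its iteration differs from AsPDM and combines three known ideas:

- the forward-reflected step of Malitsky and Tam [17], extrapolated over a delay as in optimistic online learning [18];
- accumulative regularization [19, 20], with slowly varying operators frozen as in [10];
- virtual time with lookahead, as in the distributed simulation of Chandy and Misra [21].

We arrange them in a multirate scheme in which each requested value is needed only one full period later. This slack lets the method keep pace with $T(t)$. The lower bound adapts the chain constructions of [22, 23] to a shortest path of the schedule.

## 2. The Asynchronous Decomposition Method

### 2.1. Structured VI

Let $\Lambda=\mathbb R^m_+$ for inequality constraints and $\Lambda=\mathbb R^m$ for equality constraints. Put $w=(x_1,\dots,x_N,\lambda)$, $\mathcal W=\prod_i\mathcal X_i\times\Lambda$, and

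$$
Q(w)=\Big(f_1(x_1)-A_1^T\lambda,\ \dots,\ f_N(x_N)-A_N^T\lambda,\ \sum_{i=1}^N(A_ix_i-b_i)\Big).\tag{2.1}
$$

As in [1], we seek $w^*\in\mathcal W$ such that $\langle Q(w^*),w-w^*\rangle\ge0$ for all $w\in\mathcal W$. The solution set is denoted by $\mathcal W^*$. Accuracy is measured by the KKT residual

$$
r(w)=\operatorname{dist}\big(0,\,Q(w)+\mathcal N_{\mathcal W}(w)\big),\tag{2.2}
$$

where $\mathcal N_{\mathcal W}$ is the normal cone. Since projections are nonexpansive, $r(w)$ dominates the error measure $\|w-P_{\mathcal W}[w-Q(w)]\|$ of [1].

**Assumption A.** Each $\mathcal X_i$ is nonempty, closed and convex. Each $f_i$ is monotone and $L_i$-Lipschitz on $\mathcal X_i$, with $L_i>0$. The set $\mathcal W^*$ is nonempty.

**Assumption B.** Positive numbers $a_1,\dots,a_N$ are given. For each distinct value $a$ among them, let $I_a=\{i:a_i=a\}$. There are diagonal matrices $C_a\succeq0$ such that

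$$
\sum_{i\in I_a}A_iA_i^T\preceq a^2C_a,\qquad\sum_aC_a\preceq I.\tag{2.3}
$$

The method knows $L_i$, $a_i$ and $C_a$.

*Remark 2.1.* Assumption B excludes no matrices; it records the available bounds. With $A=(A_1,\dots,A_N)$, one may always take all $a_i$ equal to some $a\ge\|A\|$, and $C_a=I$. If each constraint involves at most $\omega$ blocks, one may instead take any positive $a_i\ge\sqrt\omega\,\|A_i\|$ and $C_a=\omega^{-1}\sum_{i\in I_a}E_i$. Here $E_i$ is the diagonal 0–1 matrix marking the nonzero rows of $A_i$.

We split $Q=\sum_pF_p$ into *pieces*, each with a length $\ell_p$ and a diagonal weight $D_p$.

* For each $i$, one piece equals $f_i(x_i)$ in block $i$ and zero elsewhere. Its length is $1/L_i$. Its weight is $\frac12I$ on block $i$ and zero elsewhere.
* For each value $a$, one piece equals $-A_i^T\lambda$ in the blocks $i\in I_a$, equals $\sum_{i\in I_a}(A_ix_i-b_i)$ in the multiplier block, and is zero elsewhere. Its length is $1/a$. Its weight is $\frac12I$ on the blocks $i\in I_a$, $C_a$ on the multiplier, and zero elsewhere.

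The *period* $h_p$ is the integer power of two with

$$
\ell_p/24<h_p\le\ell_p/12.\tag{2.4}
$$

We write $\|y\|_D^2=\langle Dy,y\rangle$.

**Lemma 2.2.** *Every $F_p$ is monotone on $\mathcal W$, and $\sum_pD_p\preceq I$. For $w,w'\in\mathcal W$ and any $y$,*

$$
|\langle F_p(w)-F_p(w'),y\rangle|\le\frac1{6h_p}\|w-w'\|_{D_p}\|y\|_{D_p}.\tag{2.5}
$$

*Consequently, any sum of distinct pieces whose periods are all at least $h$ is $1/(6h)$-Lipschitz.*

*Proof.* The coupling pieces are affine with skew-symmetric linear part, so all pieces are monotone. Each $x_i$ receives the weight $\frac12I$ twice, and (2.3) handles the multiplier.

For a piece $f_i$, inequality (2.5) holds with the factor $2L_i$. For a coupling piece, put $v=w-w'$, and let $v_x,y_x$ collect the blocks in $I_a$. By (2.3), the left side of (2.5) is at most

$$
a\big(\|v_\lambda\|_{C_a}\|y_x\|+\|v_x\|\|y_\lambda\|_{C_a}\big)\le\sqrt2\,a\,\|v\|_{D_p}\|y\|_{D_p}.
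$$

In both cases the factor is at most $2/\ell_p\le1/(6h_p)$. The last assertion follows by summing (2.5) and applying the Cauchy–Schwarz inequality with $\sum_pD_p\preceq I$. ∎

### 2.2. Schedules and Clocks

The *parties* are the authority, numbered $0$, and the administrators $1,\dots,N$. The maps in (2.1) are accessed through $3N$ *operations*. An operation $e$ takes an argument from its origin $o(e)$ and delivers a result to its destination $d(e)$.

| Operation | Origin → destination | Argument ↦ result | Length $\ell_e$ |
|---|---|---|---|
| evaluation | $i\to i$ | $x_i\mapsto f_i(x_i)$ | $1/L_i$ |
| report | $i\to0$ | $x_i\mapsto A_ix_i-b_i$ | $1/a_i$ |
| instruction | $0\to i$ | $\lambda\mapsto A_i^T\lambda$ | $1/a_i$ |

The report and the instruction of one block are *reverses* of each other, and an evaluation is its own reverse. Every operation belongs to one piece $p$, and we put $h_e=h_p$.

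A *schedule* assigns to each operation a family of *slots* $[t',t'']$, with $0\le t'<t''<\infty$. The slots of one operation have disjoint interiors, and only finitely many slots begin in any bounded interval. Nothing else is assumed. A slot can carry one argument, which is fixed at time $t'$, and the result is delivered at time $t''$. Slots may be left unused. Vector arithmetic and projections take no time.

A starting point $w^0\in\mathcal W$ is given, and the results of all operations at $w^0$ are available at time $0$. In other words, time is counted from the end of one initial round.

**Definition 2.3.** Let $\pi_e(t)$ be the starting time of the last slot of $e$ that has ended by time $t$, and let $\pi_e(t)=-\infty$ if there is none. The *clock* of party $v$ is defined by $\tau_v(-\infty)=0$ and

$$
\tau_v(t)=\min_{e:\,d(e)=v}\big\{\tau_{o(e)}(\pi_e(t))+\ell_e\big\},\qquad t\ge0.\tag{2.6}
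$$

The *length of the schedule* at time $t$ is $T(t)=\min_v\tau_v(t)$.

The recursion ends because $\pi_e(t)$ is either $-\infty$ or one of the finitely many starting times before $t$. All inductions on $t$ below are on the number of these starting times. Thus $T(t)$ is the length of a shortest path that runs backward in time, always through the last completed slot of some operation.

**Lemma 2.4.** *The clocks are nondecreasing, and $\tau_{o(e)}(t)\le\tau_{d(e)}(t)+\ell_e$ for all $e$ and $t\ge0$.*

*Proof.* Each $\pi_e$ is nondecreasing, so the first claim follows from (2.6) by induction. If $\bar e$ is the reverse of $e$, then

$$
\tau_{o(e)}(t)\le\tau_{d(e)}(\pi_{\bar e}(t))+\ell_e\le\tau_{d(e)}(t)+\ell_e.\qquad∎
$$

### 2.3. Presentation of the Method in Virtual Time

The method consists of *cycles*. Each cycle starts from $z^0=w^0$ and has a parameter $H$, an integer power of two. For $j\ge0$, put

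$$
H_j=2^{-j}H,\qquad\mu_j=1/H_j,\qquad\rho_0=\mu_0,\qquad\rho_j=\mu_j/2\quad(j\ge1).
$$

The pieces in $\mathcal A_j=\{p:h_p\le H_j\}$ are *active* in stage $j$. Let $\mathcal E_j$ be the set of pieces that are inactive for the first time in stage $j$. Let $J$ be the first index with $\mathcal A_J=\emptyset$.

Stage $j$ starts from a point $z^j\in\mathcal W$. It adds a proximal term and freezes the pieces in $\mathcal E_j$. That is, with $Q_{-1}=Q$,

$$
Q_j=Q_{j-1}+\Delta_j,\qquad\Delta_j(w)=\rho_j(w-z^j)+\sum_{p\in\mathcal E_j}\big(F_p(z^j)-F_p(w)\big).\tag{2.7}
$$

Equivalently,

$$
Q_j(w)=\sum_{p\in\mathcal A_j}F_p(w)+\mu_jw+g_j,\qquad g_j=\sum_{l=0}^j\Big(\sum_{p\in\mathcal E_l}F_p(z^l)-\rho_lz^l\Big).\tag{2.8}
$$

For $j<J$, the stage computes a piecewise constant trajectory $w(s)$ on the virtual time interval $0\le s<32H_j$. For an active piece $p$, the $k$th period is $[(k-1)h_p,kh_p)$. Let $y_p^k$ be the mean of $w(s)$ over that period, and put $y_p^k=z^j$ for $k\le0$. Define

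$$
\widehat F_p^k=3F_p(y_p^{k-2})-2F_p(y_p^{k-3}),\qquad M_j=\mu_jI+\sum_{p\in\mathcal A_j}h_p^{-1}D_p.
$$

With $k_p$ denoting the period of $p$ that contains $s$, set

$$
w(s)=P_{\mathcal W}\Big[M_j^{-1}\Big(\sum_{p\in\mathcal A_j}\big(h_p^{-1}D_py_p^{k_p-1}-\widehat F_p^{k_p}\big)-g_j\Big)\Big].\tag{2.9}
$$

The next stage starts from the mean $z^{j+1}$ of $w(s)$ over $[0,32H_j)$. Stage $J$ returns

$$
\widehat w_H=P_{\mathcal W}[-g_J/\mu_J].\tag{2.10}
$$

*Remark 2.5.* Formula (2.9) is explicit, and it separates over the parties. Each party computes its own component of $w(s)$ and of the means, using only the results delivered to it. All arguments lie in the sets $\mathcal X_i$ or $\Lambda$.

The matrix $M_j$ is scalar on each $x_i$ and diagonal on $\lambda$, and $\Lambda$ is a product of intervals. Hence (2.9) is equivalent to $w(s)\in\mathcal W$ together with

$$
\Big\langle\sum_{p\in\mathcal A_j}\big[h_p^{-1}D_p(w(s)-y_p^{k_p-1})+\widehat F_p^{k_p}\big]+\mu_jw(s)+g_j,\ u-w(s)\Big\rangle\ge0,\qquad\forall u\in\mathcal W.\tag{2.11}
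$$

### 2.4. Presentation of the Asynchronous Method

Let $h_{\min}=\min_ph_p$. We place the cycles with $H=h_{\min}/2,\ h_{\min},\ 2h_{\min},\dots$ one after another on a virtual time axis starting at $0$. Cycle $H$ receives an interval of length $68H$, so it ends before virtual time $136H$.

Within a cycle, stage $j<J$ consists of a pause of length $2H_j$ followed by its trajectory of length $32H_j$. Stage $J$ consists of the pause alone. Since $\sum_{j\ge0}34H_j=68H$, all stages finish strictly before the end of the cycle.

The values of the pieces are obtained through *requests*, one for each operation of the piece. Every request has a *window* of length $h_p$ on the virtual axis.

* If $j\ge1$ and $h_p\le2H_j$, then $F_p(z^j)$ is requested. Its window is the first $h_p$ units of the pause of stage $j$.
* If $p\in\mathcal A_j$ and $1\le k\le32H_j/h_p-2$, then $F_p(y_p^k)$ is requested. Its window is period $k+1$.

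Together with the initial values, these are all the values used in (2.8)–(2.10). By construction, three properties hold.

(P1) The windows of each operation form an infinite sequence of intervals of length $h_e$ with disjoint interiors.

(P2) The argument of a request depends only on its origin's trajectory before the left end of the window.

(P3) The result is not used before the right end of the window.

In real time, the parties follow two rules.

*Computation.* Each party extends its own trajectory as far as the delivered results permit.

*Transmission.* When a slot of $e$ begins, $o(e)$ submits the first unanswered request of $e$ if its argument has been computed. Otherwise the slot is left unused.

The *output* $w^{\rm out}(t)$ is the point $\widehat w_H$ of the last cycle that all parties have completed by time $t$. The first cycle has $J=0$ and needs no requests, so the output is defined for every $t\ge0$. The rules use neither the future schedule nor the clocks (2.6). The schedule affects only the time at which each $\widehat w_H$ becomes available.

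## 3. Convergence of the Method

Assumptions A and B hold throughout this section, and $R=\operatorname{dist}(w^0,\mathcal W^*)$.

### 3.1. The Contraction in One Stage

By (2.8), $Q_j$ is continuous and $\mu_j$-strongly monotone on $\mathcal W$. The VI defined by $Q_j$ on $\mathcal W$ therefore has a unique solution $u^j$.

**Lemma 3.1.** *For $0\le j<J$, one has $\|z^{j+1}-u^j\|\le\frac18\|z^j-u^j\|$.*

*Proof.* Write $u=u^j$. Adding (2.11) to $\langle Q_j(u),w(s)-u\rangle\ge0$ gives

$$
\mu_j\|w(s)-u\|^2+\sum_{p\in\mathcal A_j}\Phi_p(s)\le0,\tag{3.1}
$$

where

$$
\Phi_p(s)=\big\langle h_p^{-1}D_p(w(s)-y_p^{k_p-1})+\widehat F_p^{k_p}-F_p(u),\ w(s)-u\big\rangle.
$$

Fix an active piece and omit its index. The trajectory contains exactly $K=32H_j/h$ of its periods. Put $F^k=F(y^k)$. The integral of $\Phi$ over period $k$ equals

$$
\langle D(y^k-y^{k-1}),y^k-u\rangle+\frac1h\int_{(k-1)h}^{kh}\|w(s)-y^k\|_D^2\,ds+h\langle\widehat F^k-F(u),y^k-u\rangle.
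$$

The middle term is nonnegative, and $\langle F^k-F(u),y^k-u\rangle\ge0$. Therefore

$$
\int_0^{32H_j}\Phi(s)\,ds\ge\sum_{k=1}^K\langle D(y^k-y^{k-1}),y^k-u\rangle-h\sum_{k=1}^K\langle F^k-\widehat F^k,y^k-u\rangle.\tag{3.2}
$$

Set $y^{K+1}=u$ and $\eta_k=\|y^k-y^{k-1}\|_D$, so that $\eta_0=0$. The first sum in (3.2) equals

$$
\frac12\sum_{k=1}^{K+1}\eta_k^2-\frac12\|z^j-u\|_D^2.\tag{3.3}
$$

For the second sum, let $B^k=(F^k-F^{k-1})+2(F^{k-1}-F^{k-2})$. Then $B^0=0$ and $F^k-\widehat F^k=B^k-B^{k-1}$. Summation by parts and (2.5) yield

$$
\begin{aligned}
h\sum_{k=1}^K\langle F^k-\widehat F^k,y^k-u\rangle&=h\sum_{k=1}^K\langle B^k,y^k-y^{k+1}\rangle\\
&\le\frac16\sum_{k=1}^K(\eta_k+2\eta_{k-1})\eta_{k+1}\le\frac12\sum_{k=1}^{K+1}\eta_k^2.
\end{aligned}\tag{3.4}
$$

By (3.2)–(3.4), the integral of $\Phi_p$ is at least $-\frac12\|z^j-u\|_{D_p}^2$. Integrating (3.1) and using $\sum_pD_p\preceq I$, we obtain

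$$
\mu_j\int_0^{32H_j}\|w(s)-u\|^2\,ds\le\frac12\|z^j-u\|^2.
$$

By Jensen's inequality, the left side is at least $32\|z^{j+1}-u\|^2$. ∎

### 3.2. The Residual of One Cycle

**Lemma 3.2.** *Every cycle satisfies*

$$
r(\widehat w_H)\le\frac{15R}{2H},\qquad\|\widehat w_H-w^0\|\le\frac92R.\tag{3.5}
$$

*Proof.* The pieces in $\mathcal E_j$ have periods at least $2H_j$. By Lemma 2.2, for $w\in\mathcal W$,

$$
\|\Delta_j(w)\|\le c_j\mu_j\|w-z^j\|,\qquad c_0=\frac{13}{12},\quad c_j=\frac7{12}\quad(j\ge1).\tag{3.6}
$$

Let $u^{-1}$ be the point of $\mathcal W^*$ nearest to $w^0$. Strong monotonicity and the VIs solved by $u^{j-1}$ and $u^j$ give

$$
\mu_j\|u^{j-1}-u^j\|^2\le\langle Q_j(u^{j-1}),u^{j-1}-u^j\rangle\le\langle\Delta_j(u^{j-1}),u^{j-1}-u^j\rangle.
$$

Thus $\delta_j:=\|z^j-u^j\|\le(1+c_j)\|z^j-u^{j-1}\|$. It follows that $\delta_0\le3R$. For $j\ge1$, Lemma 3.1 gives $\delta_j\le\frac{19}{96}\delta_{j-1}$. Hence $\delta_j\le3R\,4^{-j}$.

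By (2.10), $\widehat w_H=u^J$. Also $\|z^{l+1}-z^l\|\le\frac98\delta_l$ for $l<J$. Consequently,

$$
\|\widehat w_H-z^j\|\le\frac98\sum_{l=j}^J\delta_l\le\frac92R\,4^{-j},\qquad0\le j\le J.\tag{3.7}
$$

The case $j=0$ is the second assertion. Finally, $-Q_J(\widehat w_H)\in\mathcal N_{\mathcal W}(\widehat w_H)$, so (2.7), (3.6) and (3.7) imply

$$
r(\widehat w_H)\le\sum_{j=0}^J\|\Delta_j(\widehat w_H)\|\le\frac{9R}{2H}\Big(\frac{13}{12}+\frac7{12}\sum_{j\ge1}2^{-j}\Big)=\frac{15R}{2H}.\qquad∎
$$

### 3.3. The Progress in Real Time

Let $\sigma_e(t)$ be the right end of the window of the first request of $e$ that is unanswered at time $t$. Define the *progress* of party $v$ by

$$
S_v(t)=\min_{e:\,d(e)=v}\sigma_e(t).
$$

By (P3), at time $t$ this party has computed its trajectory at all virtual times before $S_v(t)$.

**Lemma 3.3.** *For every operation $e$ and every $t\ge0$,*

$$
48\,\sigma_e(t)\ge\tau_{o(e)}(\pi_e(t))+\ell_e.\tag{3.8}
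$$

*In particular, $48\,S_v(t)\ge\tau_v(t)$ for every party $v$.*

*Proof.* The last statement follows from (3.8) and (2.6). We prove (3.8) by induction on $t$. If $\pi_e(t)=-\infty$, then $\sigma_e(t)\ge h_e>\ell_e/24$, which suffices.

Otherwise let $t'=\pi_e(t)$, and consider the slot that begins at $t'$. There are two cases.

* If $S_{o(e)}(t')\ge\sigma_e(t')-h_e$, then by (P2) the first unanswered request is submitted in this slot. It is answered by time $t$, and (P1) gives $\sigma_e(t)\ge\sigma_e(t')+h_e$.
* If not, then $\sigma_e(t)\ge\sigma_e(t')>S_{o(e)}(t')+h_e$.

In either case,

$$
\sigma_e(t)\ge\min\{\sigma_e(t'),\,S_{o(e)}(t')\}+h_e.\tag{3.9}
$$

The induction hypothesis gives $48S_{o(e)}(t')\ge\tau_{o(e)}(t')$. Together with Lemma 2.4, it also gives

$$
48\sigma_e(t')\ge48S_{d(e)}(t')\ge\tau_{d(e)}(t')\ge\tau_{o(e)}(t')-\ell_e.
$$

Insert these bounds into (3.9) and use $48h_e>2\ell_e$ to obtain (3.8). ∎

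The main theorem now follows by combining the last two lemmas.

**Theorem 3.4.** *Under Assumptions A and B, for every schedule of Section 2.2 and every $t\ge0$, the method of Section 2.4 satisfies*

$$
r\big(w^{\rm out}(t)\big)\le\frac{10^5\,\operatorname{dist}(w^0,\mathcal W^*)}{T(t)}.\tag{3.10}
$$

*The outputs are bounded. If every operation has infinitely many slots, then $T(t)\to\infty$, every accuracy $\varepsilon>0$ is reached in finite time, and every cluster point of the outputs as $t\to\infty$ belongs to $\mathcal W^*$.*

*Proof.* Let $w^{\rm out}(t)=\widehat w_H$. The next cycle has parameter $2H$ and ends before virtual time $272H$. Some party $v$ has not completed it, so $S_v(t)<272H$. Lemma 3.3 gives $T(t)<48\cdot272H$. By Lemma 3.2,

$$
r(\widehat w_H)\le\frac{15}2\cdot48\cdot272\,\frac R{T(t)}=\frac{97920\,R}{T(t)}.
$$

Boundedness also follows from Lemma 3.2.

If $[t,t']$ contains a slot of every operation, then (2.6) and Lemma 2.4 give $T(t')\ge T(t)+\min_e\ell_e$. Hence $T(t)\to\infty$ under the stated condition. The continuous function $\|w-P_{\mathcal W}[w-Q(w)]\|$ is bounded by $r(w)$, so it vanishes at every cluster point. ∎

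*Remark 3.5.* The bound also controls the stopping quantity of [1]. Let $\tilde w$ be the explicit AsPDM predictor [1, (2.19) and (2.23)] computed at $w\in\mathcal W$ with parameters $\beta_i$ and $\mu$. Nonexpansiveness of the projections gives

$$
\|x_i-\tilde x_i\|\le r(w)/\beta_i,\qquad\|\lambda-\tilde\lambda\|\le\big(r(w)+\|A\|\,\|x-\tilde x\|\big)/\mu.
$$

## 4. Worst-Case Examples

### 4.1. A Hard Problem for Each Schedule

In this section, a *deterministic method* is any rule that determines the argument of each slot and the output at each time. The rule may use the dimensions, the constants in Assumptions A and B, $R$, the entire schedule, the initial values, and all results delivered so far to any party. Thus information may be shared at no cost, and no linear-span condition is imposed.

**Theorem 4.1.** *Fix $N$, positive numbers $L_i$, $a_i$ and $R$, a schedule, and a time $t\ge0$. There are dimensions $m,n_i$ and matrices $C_a$ with the following property. For every deterministic method there is a problem with affine $f_i$, $\mathcal X_i=\mathbb R^{n_i}$ and equality constraints that satisfies Assumptions A and B, has $w^0=0$ and $\operatorname{dist}(w^0,\mathcal W^*)\le R$, and on which the output $w$ at time $t$ obeys*

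$$
r(w)\ge\frac{R}{6\,T(t)}.\tag{4.1}
$$

*If all $a_i$ equal $a$, this problem has $\|A\|\le a$.*

*Proof.* *Step 1: a shortest path.* Unroll (2.6) along minimizing operations, starting from a party that attains $T(t)$. This gives parties $v_0,\dots,v_\nu$, operations $e_j$ from $v_{j-1}$ to $v_j$, and times $-\infty=t_0<t_1\le\dots\le t_\nu=t$ such that

$$
\text{every slot of }e_j\text{ that ends by }t_j\text{ begins no later than }t_{j-1}.\tag{4.2}
$$

The lengths $l_j=\ell_{e_j}$ add up to $T(t)$. If $\nu$ is even, append the reverse of $e_\nu$, again with time $t$. This preserves (4.2). We may therefore assume that $\nu$ is odd and $\sum_jl_j\le2T(t)$.

Put $l_0=l_{\nu+1}=0$ and

$$
\phi_j=\sqrt{\max\{l_j,l_{j+1}\}}\quad(0\le j\le\nu),\qquad\kappa_j=\frac1{3\phi_{j-1}\phi_j}\quad(1\le j\le\nu).
$$

Then

$$
\kappa_j\le\frac1{3l_j},\qquad\sum_{j=0}^\nu\phi_j^2\le4T(t).\tag{4.3}
$$

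*Step 2: the problem.* For each $0\le j\le\nu$, give party $v_j$ a separate block of coordinates $\mathcal H_j$. Its dimension exceeds by two the number of slots that begin by time $t$. A party that is not on the path receives one dummy coordinate. For unit vectors $q_j\in\mathcal H_j$, to be chosen in Step 3, set

$$
y=\sum_{j\text{ even}}\phi_jq_j,\qquad y'=\sum_{j\text{ odd}}\phi_jq_j,\qquad c=\frac R{3\phi_0\|y'\|},
$$

$$
Q(w)=Zw-cq_0,\qquad Z=\sum_{j=1}^\nu\kappa_j\big(q_jq_{j-1}^T-q_{j-1}q_j^T\big).\tag{4.4}
$$

The number $c$ does not depend on the choice of the $q_j$. We call the $j$th term of $Z$ *link $j$*.

The map (4.4) has the form (2.1).

* If $e_j$ is an evaluation of block $i$, link $j$ is part of $f_i$.
* If $e_j$ is the report of block $i$, then $A_i$ contains the term $\kappa_jq_jq_{j-1}^T$.
* If $e_j$ is the instruction to block $i$, then $A_i$ contains the term $-\kappa_jq_{j-1}q_j^T$.
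* The constant $-cq_0$ belongs to $f_{v_0}$ if $v_0\ne0$, and to $-b_1$ otherwise.

Each $f_i$ has a skew-symmetric linear part and is therefore monotone. Each $q_j$ occurs in at most two links. By (4.3) and the row and column sum bound for the spectral norm, $f_i$ is $\frac23L_i$-Lipschitz, and the matrix $(A_i)_{i\in I_a}$ has norm at most $\frac23a$.

Let $C_a$ be one half of the coordinate projection onto those multiplier blocks $\mathcal H_j$ that meet a link of some $A_i$ with $i\in I_a$. Then (2.3) holds, because $\frac49\le\frac12$ and each $\mathcal H_j$ meets at most two links. These matrices do not depend on the $q_j$.

The definition of $\kappa_j$ gives $\kappa_j\phi_{j-1}=\kappa_{j+1}\phi_{j+1}=1/(3\phi_j)$ for $0<j<\nu$. Since $\nu$ is odd,

$$
Zy=\frac{q_\nu}{3\phi_\nu},\qquad Zy'=-\frac{q_0}{3\phi_0}.
$$

Hence $w^*=-Ry'/\|y'\|$ satisfies $Q(w^*)=0$ and $\|w^*\|=R$. If $w\perp q_\nu$, then

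$$
\langle y,Q(w)\rangle=-\langle Zy,w\rangle-c\phi_0=-\frac R{3\|y'\|}.
$$

For such $w$, (4.3) yields

$$
r(w)=\|Q(w)\|\ge\frac R{3\|y\|\|y'\|}\ge\frac{2R}{3\sum_j\phi_j^2}\ge\frac R{6T(t)}.\tag{4.5}
$$

*Step 3: hiding the last direction.* Choose $q_0$ arbitrarily. For $1\le j\le\nu+1$, let *run $j$* be the execution of the method when only links $1,\dots,j-1$ are present in (4.4). Run $j$ depends only on $q_0,\dots,q_{j-1}$.

For $j=1,\dots,\nu$ in turn, choose $q_j\in\mathcal H_j$ orthogonal to all arguments submitted by time $t_j$ in run $j$. Choose $q_\nu$ also orthogonal to the output of run $\nu$ at time $t$. The dimension of $\mathcal H_j$ permits these choices.

We claim that runs $j$ and $j+1$ agree through time $t_j$, and argue by induction on $j$. Their initial values agree because $w^0=0$. Suppose that some result delivered by time $t_j$ differs, and take an earliest one. Its argument $\xi$ is the same in both runs.

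Link $j$ can change this result in only two ways: by a multiple of $\langle q_j,\xi\rangle$, or, if the operation is $e_j$, by a multiple of $\langle q_{j-1},\xi\rangle$. The first number is zero by the choice of $q_j$. In the second case, (4.2) shows that $j\ge2$ and that $\xi$ was submitted by time $t_{j-1}$. Runs $j-1$ and $j$ agree through that time, so $\langle q_{j-1},\xi\rangle=0$ by the choice of $q_{j-1}$. This contradiction proves the claim.

Run $\nu+1$ is the execution on the full problem. Its output at time $t=t_\nu$ equals that of run $\nu$ and is therefore orthogonal to $q_\nu$. Now (4.5) applies. ∎

### 4.2. Some Particular Schedules

*Example 4.2 (synchronous rounds).* Suppose that every operation has the slots $[k,k+1]$, $k\ge0$. Every path from time $k$ has $k+1$ operations, and a shortest one alternates a shortest operation with its reverse. Thus

$$
T(k)=\frac{k+1}{\max_i\max\{L_i,a_i\}}.
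$$

Theorem 3.4 reaches the residual $\varepsilon$ in $O(\varepsilon^{-1})$ rounds, whereas the estimate in [1, Theorem 3.5] gives $O(\varepsilon^{-2})$. For this schedule the order $\varepsilon^{-1}$ was already attained by anchored methods [3, 4].

*Example 4.3 (different speeds).* Suppose that every interval of length $G_e$ in $[0,\infty)$ contains a complete slot of $e$, and put $\Gamma=\max_eG_e/\ell_e$. Then either $t<G_e$ or $\pi_e(t)\ge t-G_e$. Induction in (2.6) gives $T(t)\ge t/\Gamma$, and hence

$$
r(w^{\rm out}(t))\le10^5\,\Gamma R/t.
$$

Each delay is multiplied only by the constant of its own operation.

For instance, take $N=2$ and $D\ge1$. Let block 1 have $L_1=a_1=1$ and consecutive slots of duration $1$. Let block 2 have $L_2=a_2=1/D$ and consecutive slots of duration $D$. We may take $\Gamma=2$, so the residual is $O(R/t)$ uniformly in $D$.

A method that uses each operation once per round, and waits for the round to end, completes at most $t/D$ rounds. By Theorem 4.1 and Example 4.2, any such deterministic method has worst-case residual at least $R/(6(t/D+1))$.

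*Example 4.4 (counts do not determine the accuracy).* Take $N=2$, let all constants equal $1$, and give every operation $k\ge1$ slots of duration $1$. If all slots lie in $[0,k]$, then $T(2k)=k+1$.

Now move the slots of block 2 to $[k,2k]$. No report of block 2 has arrived by time $k-1$, so $\tau_0(k-1)\le1$. The last instruction to block 1 begins at time $k-1$, so $\tau_1(2k)\le2$. The two schedules have the same counts and the same slot durations. Yet the optimal guarantee at time $2k$ is $O(R/k)$ for the first and at least $R/12$ for the second.

## 5. Conclusions

For separable monotone Lipschitz VIs with linearly coupling constraints, we have determined the optimal dimension-free deterministic residual on every schedule, up to an absolute constant. It is $R/T(t)$, and one explicit decomposition method attains it without knowing the schedule.

The method needs the bounds in Assumptions A and B, whereas AsPDM finds its local parameters by backtracking. The lower bound concerns deterministic methods in large dimension and generally uses maps $f_i$ that are not gradients. We have not optimized the constants or tested the method numerically. Unknown constants, randomized methods, and the best rate for the convex programs (1.1) on a general schedule remain to be studied.
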